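# Stability and Generalization in Free–TRADES: A Fourth-Root Law in the Number of Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

The known stability bound for free adversarial training requires a positive lower bound on the attack gradient, and its growth rate is exponential in the number $m$ of mini-batch replays. Free–TRADES cannot meet this requirement, because its attack gradient vanishes at the clean input. We ask what controls its stability instead. For $L_2$ attacks, the squared discrepancy, and models that are affine on the perturbation ball, the answer is the number $K$ of model outputs. In the worst case, the attack adds $\Theta(K^{1/4}/m)$ to the rate at which neighboring training runs separate. This rate is independent of the input dimension and falls as $m$ grows. The resulting generalization bound needs no gradient lower bound, spectral gap, or convexity. A convex example shows that the actual generalization gap grows at a rate of the same order. We also show that Free–TRADES and TRADES with exact attacks each have an advantage over the other, and that smoothness alone cannot replace local affinity.

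## 1 Introduction

Adversarial training (AT) fits a model to perturbed training samples (Madry et al., 2018). It overfits more than standard training (Rice et al., 2020), and the extent of the overfitting depends on how the perturbations are computed. Free AT (Shafahi et al., 2019) replays each mini-batch $m$ times and updates the weights and perturbations together.

Cheng, Fu and Farnia (2024) analyzed free AT through algorithmic stability. For $n$ samples and $T$ iterations with decaying step sizes of scale $c$, they bound the generalization gap by
$$
O\!\left(\frac{(T/m)^{\lambda_{\rm Free}/(\lambda_{\rm Free}+1)}}{n}\right),
\qquad
\lambda_{\rm Free}=\beta c\,(1+\beta c/m+\alpha\varepsilon\psi\beta)^{m-1}. \tag{1}
$$
Here $\beta$ is the smoothness constant, $\varepsilon$ the attack radius, $\alpha\varepsilon$ the length of an attack step, and $1/\psi$ an almost-sure lower bound on the norm of the attack gradient. They also introduced Free–TRADES, which applies the same updates to the TRADES objective (Zhang et al., 2019). They observed small generalization gaps and left its analysis open.

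The bound (1) does not extend to Free–TRADES. The TRADES adversary maximizes a discrepancy between the clean and perturbed outputs. This discrepancy is minimized at the center of the ball from which the attack is initialized, so no finite $\psi$ exists. **What takes the place of $\psi$, and must replays make the growth rate worse?**

We answer these questions when the discrepancy is quadratic in the perturbation. The attack is then a power iteration with a state-dependent shift. A single trajectory can be very sensitive to the weights. After averaging over the random start, however, most of this sensitivity pulls neighboring runs together. The part that pushes them apart, summed over all replays, has worst-case order $K^{1/4}$. Our contributions are:

- Determining the attack's contribution to the growth rate up to universal constants.
- Bounding the generalization gap of Free–TRADES with simultaneous updates, mini-batches, and finite attack steps.
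- Showing that the rate $K^{1/4}/m$ occurs in the actual gap.
- Comparing Free–TRADES with exact TRADES, and showing that the bound fails for general smooth models.

## 2 Related Work

**Stability of adversarial training:** We use the framework of Bousquet and Elisseeff (2002) and Hardt et al. (2016). Farnia and Ozdaglar (2021) and Lei et al. (2021) applied it to minimax problems. Xing et al. (2021) and Xiao et al. (2022) studied the instability caused by a nonsmooth adversarial loss, and Xiao et al. (2024) removed it by changing the optimizer. Besides Cheng et al. (2024), the closest work is Tian and Mao (2025), whose bounds depend on the expansiveness of the attack. Our rate depends on a signed average of the attack's sensitivity.

**Nonsmooth losses and lower bounds:** Bassily et al. (2020) used monotonicity to control squared distances between runs. We borrow this device, and Theorem 5 adapts their lower-bound construction. Zhang et al. (2022) used a repelling direction of a nonconvex loss to bound stability from below. In our Theorem 4, the loss is convex and the attack creates the repulsion.

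**Attacks as power iterations:** This connection is due to Miyato et al. (2018) and Roth et al. (2020). Hardt and Price (2014) analyzed the power method under perturbations. Carmon et al. (2019) showed that a rank-one sketch of the matrix exponential, averaged over its random start, is the gradient of a convex spectral function. We likewise average to obtain a spectral map, and we measure how far our map is from being monotone.

## 3 Preliminaries

Rescale the perturbation set to the Euclidean unit ball $\Delta\subset\mathbb R^d$. For a sample $z=(x,y)$, we consider
$$
h(w,\delta;z)=\ell(w;z)+\tfrac12\|J(w;z)\delta\|^2,\qquad J(w;z)\in\mathbb R^{K\times d},\quad K\le d, \tag{2}
$$
where $\ell$ is the clean loss. This is exactly the TRADES loss with the squared discrepancy when the model is affine on the perturbation ball. In that case $J$ is the input Jacobian, scaled by the radius and the TRADES coefficient. The second-order form of the KL discrepancy also has the shape (2), with $K$ the number of classes.

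Let $R(w)$ and $R_S(w)$ be the population and empirical means of $\max_{\delta\in\Delta}h(w,\delta;z)$, where $S$ consists of $n$ independent samples. For an algorithm $\mathcal A$, put
$$\mathcal E_{\rm gen}(\mathcal A)=\mathbb E[R(\mathcal A(S))-R_S(\mathcal A(S))].$$
For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the trace inner product. The letter $C$ denotes a universal constant that may change between occurrences.

### 3.1 Free–TRADES

**Algorithm 1: $\mathcal A_{\rm Free}$ (Cheng et al., 2024).** For each round $t=1,\dots,N=T/m$:

1. Draw a uniform mini-batch $B_t$ of size $b$, and independent $\delta_j\sim{\rm Uniform}(\Delta)$ for $j\in B_t$.
2. Perform the following simultaneous update $m$ times:
$$
w\leftarrow w-\frac{\eta_t}{mb}\sum_{j\in B_t}\nabla_wh(w,\delta_j;z_j),\qquad
\delta_j\leftarrow\mathcal P_\Delta\!\left(\delta_j+\alpha\frac{\nabla_\delta h(w,\delta_j;z_j)}{\|\nabla_\delta h(w,\delta_j;z_j)\|}\right).
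$$

Here $\mathcal P_\Delta$ is Euclidean projection, and a zero attack gradient leaves $\delta_j$ unchanged. We assume $\alpha\ge1$, so an attack step is at least as long as the radius. A step equal to the radius is the usual choice in free AT. The algorithm $\mathcal A_{\rm Exact}$ instead makes one weight update of step size $\eta_t$ per round, using exact maximizers $\delta_j$.

Put $A=J^\top J$ and $\theta=1/\alpha$. Since $\langle\delta,A\delta\rangle\ge0$, the attack update for (2) is
$$
F_A(\delta)=\frac{\theta\delta+A\delta/\|A\delta\|}{\big\|\theta\delta+A\delta/\|A\delta\|\big\|}\qquad(A\delta\ne0).
$$
The *frozen attack* keeps $J$ fixed: $\delta^0=u\sim{\rm Uniform}(\Delta)$ and $\delta^{k+1}=F_A(\delta^k)$.

## 4 Stability and Generalization in TRADES

**Definition 1.** An algorithm is $\epsilon$-uniformly stable if replacing one training sample changes $\mathbb E_{\mathcal A}\max_\delta h(\mathcal A(S),\delta;z)$ by at most $\epsilon$, for all $S$ and $z$. Write $\epsilon_{\rm stab}$ for the least such $\epsilon$.

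**Theorem 1 (Hardt et al., 2016, Theorem 2.2).** Every algorithm satisfies $|\mathcal E_{\rm gen}|\le\epsilon_{\rm stab}$.

We impose the following assumptions for all $z$ and $\delta\in\Delta$, on a convex set containing the iterates.

**Assumption 1.** The function $w\mapsto h(w,\delta;z)$ is $L$-Lipschitz and $\beta$-smooth. It becomes convex after adding $\kappa\|w\|^2/2$, where $0\le\kappa\le\beta$.

One can always take $\kappa=\beta$, and $\kappa=0$ for convex losses.

**Assumption 2.** The map $w\mapsto J(w;z)$ has a locally Lipschitz derivative, and $\|J(w;z)-J(w';z)\|\le\gamma\|w-w'\|$ for some $\gamma>0$.

## 5 Stability-based Generalization Bounds for Free–TRADES

All proofs are in Appendix A. Define the mean second moment of the frozen attack,
$$P(J)=\frac1m\sum_{k=0}^{m-1}\mathbb E\big[\delta^k(\delta^k)^\top\big].$$
The mean gradient of the discrepancy with respect to $J$ is $JP(J)$. Let $\rho=\rho(K,d,m,\alpha)$ be the least nonnegative number such that, for every $J$,
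$$
\liminf_{H\to0}\frac{\langle J(P(J+H)-P(J)),H\rangle}{\|H\|^2}\ge-\rho. \tag{3}
$$
Thus $\rho$ measures how strongly the attack's response to a change in $J$ can amplify that change.

**Theorem 2 (Fourth-root law).** There are universal constants $c_0,C_0,K_0>0$ such that, for all $d\ge K$, $m\ge1$ and $\alpha\ge1$,
$$\rho\le C_0K^{1/4}/m.$$
If $m\ge2$ and $K\ge K_0$, then also $\rho\ge c_0K^{1/4}/m$.

**Remark 1.** The first attack step weights singular directions by the fourth powers of their singular values. Hence $K$ singular values of size $K^{-1/4}$ together compete with one of size $1$, and a change of operator norm $K^{-1/4}$ can redirect the attack. The upper bound says that all later replays together cause no effect of larger order.

**Theorem 3 (Stability generalization bound of $\mathcal A_{\rm Free}$).** Suppose that (2) satisfies Assumptions 1 and 2, and that $\eta_t\le c/t$. Put
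$$
\Lambda=\kappa+\frac{C_0\gamma^2K^{1/4}}m,\qquad
\bar\beta=\beta+m\sqrt K\gamma^2,\qquad
Q=2+Cbc\bar\beta\log\!\Big(e+\frac N{c\bar\beta}\Big),
$$
and $\tau=\sum_{t\le N}\eta_t$. Then
$$
|\mathcal E_{\rm gen}|\le\epsilon_{\rm stab}\le\frac{L^2Q}{n}\cdot\frac{e^{\Lambda\tau}-1}{\Lambda}. \tag{4}
$$
If $h$ takes values in $[0,1]$, then also
$$
|\mathcal E_{\rm gen}|\le\epsilon_{\rm stab}\le\Big(2b+\frac{L^2Q}{\Lambda}\Big)\frac{(T/m)^{c\Lambda/(c\Lambda+1)}}n. \tag{5}
$$

**Remark 2.** The step sizes are those used for (1). While $\lambda_{\rm Free}$ grows exponentially in $m$, the rate $c\Lambda$ decreases to $c\kappa$. This limit is at most $c\beta$, the rate of Hardt et al. (2016) for standard SGD. The price is a prefactor of order $m\sqrt K\log N$. The proof bounds the distance between weights, so it also applies to Lipschitz clean and adversarial test losses.

The next result concerns the actual gap.

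**Theorem 4 (Lower bound on the generalization gap).** Let $d\ge K\ge K_0$, $m\ge2$ and $\alpha\ge1$. There are a loss (2) with $L=3$, $\beta=\gamma=1$, $\kappa=0$, a data distribution, and a number $\rho_*\ge c_0K^{1/4}/m$ with the following property. Fix $b$, $c>0$ and an integer $E\ge1$. Run $N=En$ rounds from $w=0$ with $\eta_t=c/\max\{t,n\}$. Then
$$
\lim_{n\to\infty}n\,\mathcal E_{\rm gen}(\mathcal A_{\rm Free})=\frac{(eE)^{c\rho_*}-1}{\rho_*},
\qquad
\limsup_{n\to\infty}n\,|\mathcal E_{\rm gen}(\mathcal A_{\rm Exact})|\le18c(2+\log E).
$$

**Remark 3.** Here $\tau\to c\log(eE)$, so the first limit has the same form as (4). The term $K^{1/4}/m$ in $\Lambda$ therefore cannot be improved by more than a universal factor.

## 6 Exact Attacks and Non-affine Models

In Theorem 4, the gap of Free–TRADES grows polynomially in the training length, while that of exact TRADES grows at most logarithmically. The dependence of uniform stability on $n$ can favor Free–TRADES instead.

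**Theorem 5 (Lower bound on the stability of $\mathcal A_{\rm Exact}$).** Let $b=1$, $N=n$ and $\eta_t=1/n$. For each large $n$, there is a loss (2) with $K=d=2$, $\kappa=0$ and $L,\beta,\gamma\le2$ such that $\epsilon_{\rm stab}(\mathcal A_{\rm Exact})=\Omega(n^{-1/2})$.

For these losses and fixed $m$, (4) gives $\epsilon_{\rm stab}(\mathcal A_{\rm Free})=O(\log n/n)$. Such a guarantee needs more than smoothness.

**Theorem 6 (Smoothness does not suffice).** Fix $m\ge2$ and $\alpha\ge1$, and use the schedule of Theorem 5. For each large $n$, there is a three-output model $f_w$ for which
$$h(w,\delta;z)=\ell(w;z)+\tfrac12\|f_w(\delta)-f_w(0)\|^2$$
has $\epsilon_{\rm stab}(\mathcal A_{\rm Free})=\Omega(1)$. This loss is convex in $w$. On a convex set containing the iterates, it is bounded, jointly Lipschitz and jointly smooth, with universal constants.

## 7 Conclusion

For quadratic discrepancies, the stability of Free–TRADES requires no lower bound on the attack gradient. The attack contributes a worst-case growth rate of order $K^{1/4}/m$, and this rate occurs in the actual generalization gap. Our constants are not optimized, so the results describe scaling and do not give numerical certificates. The exact KL discrepancy, $L_\infty$ attacks, and attack steps shorter than the radius remain open.

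## References

- Bassily, Feldman, Guzmán, Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. NeurIPS, 2020.
- Bousquet, Elisseeff. Stability and generalization. JMLR, 2002.
- Carmon, Duchi, Sidford, Tian. A rank-1 sketch for matrix multiplicative weights. COLT, 2019.
- Cheng, Fu, Farnia. Stability and generalization in free adversarial training. TMLR, 2024.
- Farnia, Ozdaglar. Train simultaneously, generalize better: Stability of gradient-based minimax learners. ICML, 2021.
- Hardt, Price. The noisy power method: A meta algorithm with applications. NeurIPS, 2014.
- Hardt, Recht, Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.
- Lei, Yang, Yang, Ying. Stability and generalization of stochastic gradient methods for minimax problems. ICML, 2021.
- Madry, Makelov, Schmidt, Tsipras, Vladu. Towards deep learning models resistant to adversarial attacks. ICLR, 2018.
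- Miyato, Maeda, Koyama, Ishii. Virtual adversarial training. IEEE TPAMI, 2018.
- Rice, Wong, Kolter. Overfitting in adversarially robust deep learning. ICML, 2020.
- Roth, Kilcher, Hofmann. Adversarial training is a form of data-dependent operator norm regularization. NeurIPS, 2020.
- Shafahi et al. Adversarial training for free! NeurIPS, 2019.
- Tian, Mao. Algorithmic stability based generalization bounds for adversarial training. ICLR, 2025.
- Xiao, Fan, Sun, Wang, Luo. Stability analysis and generalization bounds of adversarial training. NeurIPS, 2022.
- Xiao, Zhang, Luo, Ozdaglar. Uniformly stable algorithms for adversarial training and beyond. ICML, 2024.
- Xing, Song, Cheng. On the algorithmic stability of adversarial training. NeurIPS, 2021.
- H. Zhang et al. Theoretically principled trade-off between robustness and accuracy. ICML, 2019.
- Y. Zhang et al. Stability of SGD: Tightness analysis and improved bounds. UAI, 2022.

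## A Proofs of the Stability and Generalization Bounds

### A.1 Estimates along a frozen attack

Let $J={\rm diag}(\sigma)$ with $1=\sigma_1\ge\dots\ge\sigma_K>0$, and set $\sigma_i=0$ for $i>K$. Fix $u\in\Delta$ with nonzero coordinates. Operations on vectors are coordinatewise. Define
$$
\lambda=\sigma^2,\quad s_k=\|A\delta^k\|,\quad a_k=\theta s_k,\quad p^k=(\delta^k)^2,\quad q^k=\lambda^2p^k/s_k^2.
$$
The vectors $p^k$ for $k\ge1$ and $q^k$ for $k\ge0$ are probability vectors, and
$$p^k\propto u^2\prod_{j<k}(\lambda+a_j)^2. \tag{6}$$
Write $p^k(f)$ and $q^k(f)$ for means, and ${\rm Var}_k$, ${\rm Cov}_k$ for moments under $p^k$.

Reweighting by an increasing function of $\lambda$ raises the means of increasing functions of $\lambda$ and lowers those of decreasing ones. Together with $\|u\|\le1$, this gives $s_0\le s_1\le\dots\le1$. Put
$$
U_i=\sum_{l\le i}u_l^2,\qquad \pi_i=\frac{u_i^2}{U_i},\qquad I=\log\frac{4s_0^2}{U_1}>1,\qquad X=\Big(\frac{U_K}{s_0^2}\Big)^{1/4}\ge1,
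$$
$$
\epsilon_k=1-s_k^2,\qquad \nu_k=\frac{{\rm Var}_k(\lambda)}{s_k^2}\le1,\qquad
\xi=\frac{\mathbf 1\{0<\lambda<1/4\}}{\sqrt{\lambda+a_0}}.
$$
For $k\ge1$, let $\chi_k(x)=\min\{1,e^{I-(k-1)x}\}$. Splitting at $(k-1)x=I$ gives, for $x\in[0,1]$,
$$
kx\chi_k(x)\le CI,\qquad \sum_{k\ge1}x\chi_k(x)\le CI,\qquad \sum_{k\ge1}kx^2\chi_k(x)\le CI^2. \tag{7}
$$

**Lemma 1.** The following hold for $k\ge1$, with sums over $k\ge1$.

- (a) $s_k\ge e^{-I/k}$, $\ p^k(1-\lambda)\le\epsilon_k\le2I/k$, and $\sum\epsilon_k\le2I$.
- (b) $\sum\nu_k\le\sqrt{20I}$ and $\sum k\,p^k((1-\lambda)^2)\le CI^2$.
- (c) $p_i^k,q_i^k\le\pi_i\chi_k(1-\lambda_i)$ for all $i\le d$.
- (d) $p^k(\xi),q^k(\xi)\le X\chi_k(3/4)$. Also $q^k(1/\sigma)\le X$, including for $k=0$.

*Proof.* (a) Since $\|Au+a_0u\|\le2s_0$, we have $p_1^1\ge e^{-I}$. Since $p^k((\lambda+a_k)^2)\le(s_k+a_k)^2$,
$$
\frac{p_1^{k+1}}{p_1^k}\ge\Big(\frac{1+\theta s_k}{(1+\theta)s_k}\Big)^2\ge\Big(\frac{1+s_k}{2s_k}\Big)^2\ge\frac1{s_k}.
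$$
Thus $\sum\log(1/s_k)\le I$. Now use the monotonicity of $s_k$, together with $\lambda^2\le\lambda$ and $\epsilon_k\le2\log(1/s_k)$.

(b) We have ${\rm Var}_k(\lambda^2)=p^k((\lambda-s_k)^2(\lambda+s_k)^2)\ge s_k^2{\rm Var}_k(\lambda)$. Therefore
$$
s_{k+1}^2-s_k^2=\frac{{\rm Cov}_k(\lambda^2,(\lambda+a_k)^2)}{p^k((\lambda+a_k)^2)}\ge\frac{{\rm Var}_k(\lambda^2)}{4s_k^2}\ge\frac{s_k^2\nu_k}4.
$$
It follows that $\log(s_{k+1}/s_k)\ge\nu_k/10$, so $\log(1/s_k)\ge\sum_{j\ge k}\nu_j/10$. Summing gives $\sum k\nu_k\le10I$. Since $\nu_k\le1$, we have $(\sum\nu_k)^2\le2\sum k\nu_k\le20I$. The second claim follows from $p^k((1-\lambda)^2)\le\nu_k+\epsilon_k^2$ and (a).

(c) Let $r$ be $p^k$ or $q^k$. The ratio $r_i/u_i^2$ is nonincreasing in $i$, so $r_i\le\pi_i$. For $0\le a\le1$ we have $((\lambda_i+a)/(1+a))^2\le e^{-(1-\lambda_i)}$. Hence
$$r_i\le r_i/r_1\le p_i^k/p_1^k\le p_i^1e^{I-(k-1)(1-\lambda_i)}. \tag{8}$$
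Combine this with $p_i^1\le\pi_i$.

(d) Under $p^1$ conditioned on $i\le K$, the mean of $(\lambda+a_0)^{-2}$ is at most $U_K/s_0^2=X^4$. Passing to $r$ can only lower this conditional mean, so Jensen's inequality gives $r(\xi)\le X$. By (8), also $r(\xi)\le Xe^{I-3(k-1)/4}$. Finally, $q^k(1/\sigma)\le q^0(\lambda^{-2})^{1/4}=X$. ∎

### A.2 Sensitivity to the singular values

A dot denotes differentiation of $\sigma$ in a direction $v\in\mathbb R^K$, with $u$ fixed. Extend $v$ by zeros and put $y=\sigma v$, so that $\dot\lambda=2y$.

**Lemma 2.** If $\sigma_1\ge\dots\ge\sigma_K>0$ and $\|v\|_\infty\le1$, then for every $m$,
$$
\sum_{k<m}\sum_iy_i\dot p_i^k\ge-C\sum_{i\le K}|v_i|\,\pi_i\Big(\frac{U_K}{U_i}\Big)^{1/4}\Big(\frac{U_i}{U_1}\Big)^{1/8}.
$$

*Proof.* The left side is invariant under scaling $\sigma$, so take $\sigma_1=1$. The term $k=0$ vanishes. Put $M=\sum_i\pi_i|y_i|$. By Lemma 1(c), $p^k(|y|)$ and $q^k(|y|)$ are at most $M$.

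*Step 1: differentiating the trajectory.* Let $g_k=\dot s_k/s_k$ and $\Sigma_k=\sum_{j<k}|g_j|$. For $k\ge1$, differentiating (6) and $s_k^2=p^k(\lambda^2)$ gives
$$
\dot p^k=2p^k\cdot(f_k-p^k(f_k)),\qquad
f_k=\sum_{j<k}\frac{2y+a_jg_j}{\lambda+a_j},\qquad
g_k=2q^k(v/\sigma)+(q^k-p^k)(f_k). \tag{9}
$$
Also $g_0=2q^0(v/\sigma)$, so $\Sigma_1\le2X$. The quantity to be bounded is $2\sum_{1\le k<m}{\rm Cov}_k(y,f_k)$.

Up to an additive constant,
$$f_k=\Psi_ky+f_k^{\rm hi}+f_k^{\rm lo}+f_k^{\rm sh},\qquad \Psi_k=\sum_{j<k}\frac2{1+a_j}\in[k,2k].$$
Here $f_k^{\rm hi}$ and $f_k^{\rm lo}$ are the restrictions of
$$y\sum_{j<k}\frac{2(1-\lambda)}{(1+a_j)(\lambda+a_j)}$$
to $\lambda\ge1/4$ and $\lambda<1/4$, respectively. The shifts contribute
$$f_k^{\rm sh}=\sum_{j<k}g_j\Big(\frac{a_j}{\lambda+a_j}-\frac{a_j}{1+a_j}\Big).$$
Using $a_j\ge a_0$, we obtain
$$
|f_k^{\rm hi}|\le8k(1-\lambda)|y|,\qquad |f_k^{\rm lo}|\le2k\xi,\qquad yf_k^{\rm lo}\ge0,\qquad |f_k^{\rm sh}|\le\Sigma_k(1-\lambda). \tag{10}
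$$

*Step 2: controlling the shifts.* We bound the terms of $g_k$ in (9).

- If $k\le I$, then $|q^k(v/\sigma)|\le X=X\chi_k(3/4)$ and $\Psi_k|(q^k-p^k)(y)|\le4IM$.
- If $k>I$, then $s_k\ge1/e$, so $|q^k(v/\sigma)|=|p^k(\lambda y)|/s_k^2\le e^2M$. Moreover, $|\lambda^2/s_k^2-1|\le e^2(2(1-\lambda)+\epsilon_k)$. Lemma 1(a,c) and (7) give $\Psi_k|(q^k-p^k)(y)|\le CIM$.
- For all $k$, (7), (10) and Lemma 1(c,d) bound the contributions of $f_k^{\rm hi}$ and $f_k^{\rm lo}$ by $CIM$ and $4kX\chi_k(3/4)$.

For the remaining term, let $\lambda,\lambda'$ be independent under $p^k$. For $a>0$,
$$
\Big|(q^k-p^k)\Big(\frac a{\lambda+a}\Big)\Big|
=\frac1{2s_k^2}\mathbb E\Big[(\lambda-\lambda')^2\frac{a(\lambda+\lambda')}{(\lambda+a)(\lambda'+a)}\Big]\le\nu_k.
$$
Altogether,
$$\Sigma_{k+1}\le(1+\nu_k)\Sigma_k+CIM+CkX\chi_k(3/4).$$
Lemma 1(b) and (7) now yield
$$\Sigma_k\le G(X+kM),\qquad G=CI^2e^{\sqrt{20I}}\ge1.$$

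*Step 3: summing the covariances.* Put $\bar y=y-p^k(y)$. The term $\Psi_ky$ contributes at least $k\,p^k(\bar y^2)$. Using (10) and $\bar y^2-|\bar y|x\ge-x^2/4$, we get
$$
-{\rm Cov}_k(y,f_k)\le\frac k4p^k\big((1-\lambda)^2(8|y|+GM)^2\big)+GX\,p^k\big(|\bar y|(1-\lambda)\big)+2kMX\chi_k(3/4).
$$
We have $y^2\le|y|$ and $|\bar y|\le|y|+M$. By Lemma 1 and (7), the three terms sum over $k$ to at most
$$CI^2(M+G^2M^2)+CGXIM+CI^2MX. \tag{11}$$
Since $\sigma_i^4U_i\le s_0^2$,
$$
M\le1+\int_{U_1}^\infty\min\{1,(s_0^2/U)^{1/4}\}\frac{dU}U\le I+5.
$$
Thus (11) is at most $CI^3G^2XM\le Ce^{I/8}XM$. Finally, $\sigma_i\le\sigma_i^{1/2}\le(s_0^2/U_i)^{1/8}$, so
$$e^{I/8}X\sigma_i\le C\,U_K^{1/4}U_1^{-1/8}U_i^{-1/8}.$$
Substituting the definition of $M$ proves the lemma. ∎

### A.3 Proof of Theorem 2

By dominated convergence, $P$ is continuous on $J\ne0$. It depends only on $A$, and conjugating $A$ by an orthogonal matrix conjugates $P$ in the same way. For diagonal $J$ it is therefore diagonal, with entries $P_i=\frac1m\sum_{k<m}\mathbb Ep_i^k$.

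Induction in (9) bounds $\dot p^k$ uniformly in $u$ and locally uniformly in $\sigma\in(0,\infty)^K$. Hence each $P_i$ is continuously differentiable there, and we may differentiate under the expectation.

**Diagonal directions.** The weights in Lemma 2 depend only on the direction of $u$, so we may compute their means with a standard Gaussian vector. Then $U_K/U_i$ is independent of $(\pi_i,U_i/U_1)$, and $\mathbb E\pi_i^2\le3/i^2$. For $i\le j$,
$$\mathbb E(U_j/U_i)^{1/4}\le1+\mathbb E(U_j-U_i)^{1/4}\,\mathbb EU_i^{-1/4}\le C(j/i)^{1/4}.$$
Cauchy–Schwarz and homogeneity in $v$ give
$$
m\sum_iy_i\dot P_i\ge-\|v\|_\infty\sum_{i\le K}\omega_i|v_i|,\qquad \omega_i=CK^{1/4}i^{-9/8}. \tag{12}
$$

**Off-diagonal directions.** Call $J$ *generic* if its $K$ singular values are positive and distinct. We claim that for generic diagonal $J$, $i\le K$ and $i<j\le d$,
$$m\lambda_i\frac{P_i-P_j}{\lambda_i-\lambda_j}\ge-C\omega_i. \tag{13}$$

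Suppose first that $\lambda_j\ge\lambda_i/2$. Start with these two eigenvalues exchanged, and return to their original positions with $y_i=1$, $y_j=-1$ and the other coordinates fixed. This takes time $(\lambda_i-\lambda_j)/2$. Along the path, both moving entries have rank at least $i$, and $\|v\|_\infty\le\lambda_j^{-1/2}$. Integrating (12) and using permutation symmetry gives
$$2m(P_i-P_j)\ge-\omega_i(\lambda_i-\lambda_j)/\lambda_j,$$
which proves (13).

Now suppose that $\lambda_j<\lambda_i/2$, and normalize $\lambda_1=1$. Lemma 1(c), (7), the bound $I\le C(U_K/U_1)^{1/8}$ and Cauchy–Schwarz give
$$mP_j\le1/d+C\,\mathbb E[\pi_jI]\le CK^{1/8}/j\le C\omega_i.$$
This again proves (13).

At a generic $J$, the spectral projections of $A$ are smooth in $J$, so $P$ is differentiable. Take $J$ diagonal and differentiate in a direction $H$. Then $v_i=H_{ii}$, and first-order perturbation of the projections gives $\dot P_{ij}=\frac{P_i-P_j}{\lambda_i-\lambda_j}\dot A_{ij}$ when $\lambda_i\ne\lambda_j$. Set $H_{ji}=0$ for $j>K$. We obtain
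$$
\langle J\dot P,H\rangle=\sum_iy_i\dot P_i+\sum_{i\le K,\ i<j\le d}\frac{P_i-P_j}{\lambda_i-\lambda_j}(\sigma_iH_{ij}+\sigma_jH_{ji})^2.
$$
Each square is at most $2\lambda_i(H_{ij}^2+H_{ji}^2)$, and every row and column of $H$ has norm at most $\|H\|$. By (12) and (13),
$$\langle J\dot P,H\rangle\ge-\frac Cm\sum_i\omega_i\|H\|^2\ge-\rho_+\|H\|^2,\qquad \rho_+=C_0K^{1/4}/m.$$

**Non-generic matrices.** These form the zero set of a nonzero polynomial, so a segment from a generic $J$ meets them finitely often. For $\|H\|<\|J\|$, integrating the derivative of $x\mapsto\langle(J+xH)P(J+xH),H\rangle$ gives
$$
\langle J(P(J+H)-P(J)),H\rangle\ge-\rho_+\|H\|^2+\int_0^1\langle H(P(J+xH)-P(J+H)),H\rangle\,dx.
$$
By continuity this holds for every $J\ne0$, and the integral is $o(\|H\|^2)$. At $J=0$, (3) is trivial. Hence $\rho\le\rho_+$.

**Lower bound.** Let $\zeta$ be a small constant and $\mu$ a large one. Put
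$$\sigma(x)=(1,\zeta+x,x,\dots,x),\qquad \Phi(x)=\sum_{i=2}^K\sigma_i(x)P_i(\sigma(x)),\qquad x_1=\mu K^{-1/4}.$$
The ratio $Z=u_2/u_1$ is standard Cauchy. The term $k=1$ alone gives
$$
m\Phi(0)\ge\frac\zeta4\,\mathbb E\frac{\zeta^4Z^2}{1+\zeta^4Z^2}=\frac{\zeta^3}{4(1+\zeta^2)}\ge\frac{\zeta^3}8.
$$

At $x=x_1$, take $K\ge8$ so large that $\lambda_2\le2\zeta^2\le1/4$. By Lemma 1(a), the coordinates $i\ge3$ contribute at most $x_1(1+4\mathbb EI)\le Cx_1\log K$ to $m\Phi(x_1)$. Also $\mathbb Ep_2^0\le1/K$.

For $i=1,2$ we have $|\delta_i^1|\le2|u_i|/s_0$, and $s_0^2\ge x_1^4(U_K-U_2)$. Consequently,
$$\mathbb Ep_i^1\le\frac{4K}{\mu^4(K-4)}\le\frac8{\mu^4},\qquad \mathbb Es_1^2\le\frac{16}{\mu^4}+\frac{\mu^4}K.$$

For $k\ge2$, use $p_2^k\le\min\{1,p_2^k/p_1^k\}$ and (6). Every factor $(\lambda_2+a_j)/(1+a_j)$ is at most $5/8$. If $s_1\le\zeta^2$, the first two factors are at most $3\zeta^2$. Thus
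$$
\sum_{k\ge2}p_2^k\le Y(9\zeta^4)+Y(1)\mathbf 1\{s_1>\zeta^2\},\qquad Y(r)=\sum_{k\ge0}\min\{1,r^2(5/8)^{2k}Z^2\}.
$$
The Cauchy tail gives $\mathbb EY(r)\le Cr$ and $\mathbb EY(1)^2\le C$. By Cauchy–Schwarz and Markov's inequality,
$$
m\Phi(x_1)\le C\zeta^5+C\zeta^{-1}\sqrt{\mu^{-4}+\mu^4/K}+C(\mu^{-4}+K^{-1})+C\mu K^{-1/4}\log K.
$$
Choose $\zeta$, then $\mu$, then $K_0$, so that this is at most $\zeta^3/16$ for $K\ge K_0$. None of these choices depends on $d$, $m$ or $\alpha$. The mean value theorem gives $x_*\in(0,x_1)$ with
$$\rho_*:=-\Phi'(x_*)\ge\frac{\zeta^3}{16\mu}\cdot\frac{K^{1/4}}m. \tag{14}$$
For $H={\rm diag}(0,1,\dots,1)$ we have $\Phi'=\langle J\dot P,H\rangle+\sum_{i=2}^KP_i$. Hence $\rho\ge\rho_*$. ∎

### A.4 Proof of Theorem 3

We first compare the frozen attack with one whose matrix changes during the round.

**Lemma 3.** Fix $J$ and $J_0'$. Let $J_1',J_2',\dots$ depend arbitrarily on $u$ and on other randomness, with $\|J_k'-J\|\le r$ for all $k\ge0$. Let $\tilde\delta^0=u$, and obtain $\tilde\delta^{k+1}$ by an attack step with $J_k'$. Then, for $x>0$,
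$$\Pr\Big(\|J\|\max_{k<m}\|\delta^k-\tilde\delta^k\|>x\Big)\le Cm\sqrt K\,r/x.$$

*Proof.* The case $J=0$ is trivial, so rescale to $\|J\|=1$. Take a top eigenvector of $A$ as the first basis vector, with its sign chosen so that $u_1>0$. Let $\Pi$ project onto the sum of the row spaces of $J$ and $J_0'$, and put $Z=\|\Pi u\|/u_1\ge1$. The projection is deterministic and has rank at most $2K$, so the Gaussian representation gives $\Pr(Z>x)\le C\sqrt K/x$.

It suffices to show $\|\delta^k-\tilde\delta^k\|\le600mrZ$. We may assume $300mrZ\le1$. Then $A_k'=J_k'^\top J_k'$ satisfies $\|A_k'-A\|\le3r$.

Equip the hemisphere $\{\|\delta\|=1,\ \delta_1>0\}$ with the hyperbolic length element $\|d\delta\|/\delta_1$. The resulting distance $\mathsf d$ dominates both $\|\delta-\delta'\|$ and $|\log(\delta_1/\delta_1')|$. If $\|\delta-\delta'\|\le\delta_1/4$, the great-circle arc shows that $\mathsf d(\delta,\delta')\le3\|\delta-\delta'\|/\delta_1$.

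For $\delta\in\Delta$ with $\delta_1>0$, put $s=\|A\delta\|$ and $D=\|\theta\delta+A\delta/s\|\le1+\theta$. The derivative of $F_A$ has norm at most
$$\frac{\theta+1/s}{D}=\frac{F_A(\delta)_1}{\delta_1}.$$
Thus $F_A$ is nonexpansive for $\mathsf d$. The displayed ratio is at least $1$, so $\delta_1^k\ge\delta_1^1\ge1/(2Z)$ for $k\ge1$.

Suppose that $\|(A_k'-A)\delta\|\le\epsilon\delta_1$ with $\epsilon\le1/16$. Then $A_k'\delta\ne0$. Applying $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|x\|$ twice gives
$$\|F_{A_k'}(\delta)-F_A(\delta)\|\le\frac{4\epsilon\delta_1}{sD}\le4\epsilon F_A(\delta)_1.$$
The two images are therefore within $\mathsf d$-distance $12\epsilon$.

At the first step we may take $\epsilon=3rZ$, since $(A_0'-A)u=(A_0'-A)\Pi u$. At later steps, $\mathsf d(\delta^k,\tilde\delta^k)\le1$ implies $\tilde\delta_1^k\ge1/(2eZ)$, so we may take $\epsilon=6erZ\le1/16$ at $\tilde\delta^k$. Induction gives $\mathsf d(\delta^k,\tilde\delta^k)\le200krZ\le1$ for $1\le k<m$. ∎

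Let
$$\hat G(w;z,u)=\frac1m\sum_{k<m}\nabla_wh(w,\delta^k;z)$$
be the average gradient along the frozen attack, and let $\bar G(w;z)=\mathbb E_u\hat G(w;z,u)$. Assumption 2 implies
$$\|\nabla_wh(w,\delta;z)-\nabla_wh(w,\delta';z)\|\le2\gamma\|J(w;z)\|\,\|\delta-\delta'\|.$$

Consider any weight sequence within distance $r$ of $w$ whose first member does not depend on $u$. Run the attack from $u$ along this sequence, and let $V$ be the difference between its average weight gradient and $\hat G(w;z,u)$. Smoothness and Lemma 3 give $\Pr(\|V\|>x)\le C\bar\beta r/x$. Since $\|V\|\le2L$, integration yields
$$
\mathbb E\|V\|\le CL\,\phi(\bar\beta r/L),\qquad \mathbb E\|V\|^2\le CL\bar\beta r, \tag{15}
$$
where $\phi(x)=x\log(e+1/x)$ is increasing.

**Lemma 4.** For all $w,w',z$,
$$\langle\bar G(w';z)-\bar G(w;z),w'-w\rangle\ge-\Lambda\|w'-w\|^2.$$

*Proof.* Suppress $z$. Let $w'=w+rv$ with $\|v\|=1$ and $r\downarrow0$. Put $J=J(w)$ and $H=J(w')-J=r\,\partial_vJ+O(r^2)$. First change the weights with the attack distribution fixed at that of $w'$, and then change the distribution. Assumption 1 gives
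$$
\langle\bar G(w')-\bar G(w),rv\rangle\ge-\kappa r^2+\langle J(P(J+H)-P(J)),r\,\partial_vJ\rangle.
$$
The last term vanishes if $J=0$. Otherwise, (3) and the continuity of $P$ bound it below by $-\rho\gamma^2r^2-o(r^2)$.

The map $\bar G$ is continuous because $J\mapsto JP(J)$ is. Along every segment with direction $v$, the continuous function $\langle\bar G,v\rangle$ thus has lower right Dini derivative at least $-\Lambda$ everywhere. This proves the claim. ∎

**Lemma 5 (Growth lemma).** Couple runs on neighboring datasets by using the same batch indices and attack starts. Their distance $D_t$ after round $t$ satisfies
$$\mathbb ED_t\le(1+\Lambda\eta_t)\mathbb ED_{t-1}+LQ\eta_t/n.$$

*Proof.* Condition on the past and on $B_t$, and let $w,w'$ be the weights at the start of the round. Each run moves by at most $L\eta_t$ during the round. By (15), replacing its update by the frozen update causes an expected error of at most $CL\eta_t\phi(\bar\beta\eta_t)$.

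Let $V=b^{-1}\sum_j[\hat G(w;z_j,u_j)-\hat G(w';z_j,u_j)]$, summed over the samples common to both batches. Lemma 4, (15) and Jensen's inequality give
$$
\begin{aligned}
\mathbb E\|w-w'-\eta_tV\|
&\le\sqrt{(1+2\Lambda\eta_t)D_{t-1}^2+CL\bar\beta\eta_t^2D_{t-1}}\\
&\le(1+\Lambda\eta_t)D_{t-1}+CL\bar\beta\eta_t^2.
\end{aligned}
$$
The differing sample is drawn with probability $b/n$ and adds at most $2L\eta_t/b$.

If this sample has not appeared by round $t$, the actual runs coincide, and no error term is needed. It has appeared with probability at most $bt/n$. Since $x\le\phi(x)$,
$$
\mathbb ED_t\le(1+\Lambda\eta_t)\mathbb ED_{t-1}+\frac{L\eta_t}n\big(2+Cbt\,\phi(\bar\beta\eta_t)\big).
$$
The last bracket is at most $Q$ because $\eta_t\le c/t$. ∎

Solving the recursion gives $\mathbb ED_N\le LQ(e^{\Lambda\tau}-1)/(n\Lambda)$. Since $\max_\delta h$ is $L$-Lipschitz, (4) follows.

For (5), we follow Hardt et al. (2016) and condition on the differing sample being absent from the first $t_0$ rounds. The same recursion holds from $D_{t_0}=0$, so
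$$\epsilon_{\rm stab}\le\frac{bt_0}n+\frac{L^2Q}{n\Lambda}\Big(\frac N{t_0}\Big)^{c\Lambda}.$$
Take $t_0=\lceil N^{c\Lambda/(c\Lambda+1)}\rceil$. ∎

### A.5 Proof of Theorem 4

Let $\varphi(x)=x$ for $|x|\le1$, and $\varphi(x)={\rm sign}(x)\sqrt{2|x|-1}$ otherwise. This function is $1$-Lipschitz and has a Lipschitz derivative. Moreover, $\varphi^2/2$ is the Huber function, which is convex, $1$-Lipschitz and $1$-smooth.

Take $w\in\mathbb R$ and $z$ uniform on $\{-1,1\}$. With $\sigma$, $\Phi$, $x_*$ and $\rho_*$ as in (14), set
$$J(w)={\rm diag}\big(\varphi(\sigma(x_*+w))\big),\qquad \ell(w;z)=-(z+\Phi(x_*))w.$$
Since $|\Phi(x_*)|\le1$, the assumptions hold with the stated constants. If $\bar z$ is the sample mean, then $R(w)-R_S(w)=\bar zw$.

We have $\bar G(w;z)=g(w)-z$, where $g$ is bounded and equals $\Phi(x_*+w)-\Phi(x_*)$ near $0$. Thus $g(0)=0$, $g'(0)=-\rho_*$ and $g(w)=O(|w|)$. Implicit constants in this proof may depend on everything except $n$ and $t$.

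By (15), conditionally on $S$ and the past, the mean increment of $w$ is
$$\eta_t\big(\bar z-g(w_{t-1})+O(\log n/n)\big). \tag{16}$$
Increments are $O(1/n)$, and $\mathbb E\bar z^2=1/n$. Therefore
$$\mathbb Ew_t^2\le(1+O(1/n))\mathbb Ew_{t-1}^2+O(n^{-2}),$$
which gives $\mathbb Ew_t^2=O(1/n)$ for $t\le En$.

For every $\epsilon>0$ there is $C_\epsilon$ with $|g(w)+\rho_*w|\le\epsilon|w|+C_\epsilon w^2$. Cauchy–Schwarz gives $\mathbb E|\bar zw_t|=O(1/n)$. Since $|w_t|\le L\tau=O(1)$, Hoeffding's inequality gives
$$\mathbb E[|\bar z|w_t^2]\le n^{-1/4}\mathbb Ew_t^2+O\big(\Pr(|\bar z|>n^{-1/4})\big)=o(1/n).$$
Multiply (16) by $n\bar z$. Then $y_t=n\mathbb E[\bar zw_t]$ satisfies
$$y_t=(1+\rho_*\eta_t)y_{t-1}+\eta_t(1+o(1)),$$
uniformly in $t$. Since $y_0=0$, $\max_t\eta_t\to0$ and $\tau\to c\log(eE)$, the first limit follows.

The exact algorithm uses subgradients of convex functions of one variable, and these are monotone. Coupled runs therefore satisfy
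$$D_t\le\max\{D_{t-1},2L\eta_t\}+\frac{2L\eta_t}b\mathbf 1\{\text{the differing sample is in }B_t\}.$$
Hence $\mathbb ED_N\le2L(c+\tau)/n$. Theorem 1 with $L=3$ gives the second claim. ∎

### A.6 Proof of Theorem 5

Start at $w=0\in\mathbb R^n$, and put $\eta=1/n$ and $\epsilon=1/(4n)$. Sample $i<n$ has $\ell=0$ and
$$J={\rm diag}\Big(\tfrac12,\ \varphi\big(\tfrac12+w_i+\epsilon(w_n-\eta/2)\big)\Big).$$
The last sample has $J=0$. Its clean loss is $-w_n$ in $S$ and $0$ in $S'$.

At $w=0$, the first singular value is strictly larger than the second. Thus the run on $S'$ never moves, and the run on $S$ first moves when it draws the last sample. That step sets $w_n=\eta$. All other steps together reduce $w_n$ by at most $n\epsilon\eta=\eta/4$, so $w_n>\eta/2$ from then on.

The first subsequent draw of each $i<n$ therefore makes $w_i\le-\eta/2$. This coordinate never increases. Indeed, an increase would require $w_i\le-1$, whereas decreases occur only when $w_i\ge-\epsilon$ and have size at most $\eta$.

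In expectation, $\Omega(n)$ distinct indices are drawn after the first appearance of the last sample. On the test sample with $J=0$ and $\ell=-n^{-1/2}\sum_{i<n}w_i$, the expected losses therefore differ by $\Omega(n^{-1/2})$. ∎

### A.7 Proof of Theorem 6

Let $d=n$, $\eta=1/n$, $z\in\{0,1\}$ and $\ell(w;z)=-zw$. Fix a smooth function $\vartheta:\mathbb R\to[0,1]$ that is $0$ on $[-1/4,1/4]$ and $1$ outside $(-1/2,1/2)$. Put
$$f_w(\delta)=\big(w\delta_1,\ n^{-4}\delta_2,\ (1-w)\vartheta(\delta_1)\big).$$
The weight gradient is $-z+w\delta_1^2-(1-w)\vartheta(\delta_1)^2$, which lies in $[-2,2w]$ for $w\ge0$. Starting from $0$, the iterates therefore stay in $[0,2]$. The claimed regularity holds there.

Let $S'$ consist of zeros, and let $S$ contain a single $1$. With probability $1-o(1)$, all $n$ attack starts satisfy $n^{-2}\le|u_1|\le1/4$. We work on this event.

At $w=0$, the attack gradient points along the second coordinate, so $|\delta_1|$ does not increase. Samples with $z=0$ then have zero weight gradient. Thus the run on $S'$ stays at $0$, and the run on $S$ stays there until it draws $z=1$. That round ends with $w\ge\eta/2$.

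Consider a later round starting in $[\eta/2,1/6]$. For large $n$, its weights stay in $[\eta/4,1/5]$. The first attack gradient is
$$(w^2u_1,\ n^{-8}u_2,\ 0,\dots,0),$$
whose direction is within $o(1)$ of the first axis, with the sign of $u_1$. The next perturbation therefore has $|\delta_1|\ge1/\sqrt2-o(1)$. There $\vartheta=1$ and $\vartheta'=0$, so the same argument applies to every remaining replay.

The average weight gradient in this round is at most $2/5-(m-1)/m\le-1/10$. Hence the round raises $w$ by at least $\eta/10$. No round moves $w$ by more than $4\eta$.

With probability at least $1/3$, the sample $z=1$ appears in the first half of training. On the event above, the final weight is then at least $1/20$. Thus $\mathbb Ew_N-\mathbb Ew_N'=\Omega(1)$. Finally,
$$\max_\delta h(w,\delta;0)-\max_\delta h(w,\delta;1)=w,$$
so the expected losses of the two runs differ by $\Omega(1)$ on one of the two test samples. ∎
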